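\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,threeparttable,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cudml}{\widehat{\theta}^{\text{CU-DML}}}
\newcommand{\supn}[1]{\left\lVert #1 \right\rVert_\infty}

\title{A two-sample proof of asymptotic normality for the\\ calibrated-undersampled doubly-robust estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When few units are treated, \citet{Ballinari2024} modifies double machine learning (DML) by training the propensity score on an undersampled dataset and then calibrating it. The main theorem of that paper states that the resulting estimator of the average treatment effect is asymptotically normal with the efficient variance. We give a short, self-contained proof under the same assumptions. Given all treatment indicators, each evaluation fold is a pair of independent samples whose likelihood ratio is the odds of the undersampled propensity score. The theorem then follows from one conditional mean and one conditional variance. No convergence rate has to be derived for the calibrated score.
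\end{abstract}

\noindent\textbf{JEL classification:} C13 $\cdot$ C14 $\cdot$ C21

\section{Introduction}
Double machine learning (DML) is a standard tool for inference on the average treatment effect (ATE) in observational studies \citep{Chernozhukov2018}. It averages a doubly robust score whose nuisance functions are fitted by machine learning (ML) on other folds of the data. The usual justification relies on the independence of those fits from the fold on which they are evaluated \citep{Kennedy2022,Wager2022}.

If treatment is rare, the fitted propensity scores can be erratic. \citet{Ballinari2024} therefore discards controls at random from the training data and corrects the fitted scores by the formula of \citet{Pozzolo2015}. Theorem~1 of that paper states that this calibrated-undersampled (CU-DML) estimator has the same limit law as DML. Two features separate the theorem from the usual theory. The rate assumption concerns the undersampled score, whereas the estimator uses the calibrated one. Moreover, the undersampling rate is computed from all observations, so both the training subsample and the calibration depend on the evaluation fold. The original proof adapts the three-term expansion of \citet{Wager2022}, with a different argument for each term. Later work treats other forms of calibration \citep{BallinariBearth2024,Klaassen2025}; we know of no other proof for CU-DML.

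This paper deals with both features in one step. We condition on the training data and on every treatment indicator. This fixes all estimated quantities and turns the evaluation fold into a treated sample and a control sample. The odds of the undersampled score are exactly the likelihood ratio between the two, and the calibration factor cancels against the ratio of the two sample sizes, up to the chance imbalance of the fold. The conditional bias is thus expressed directly in the errors that the assumptions control.

The ingredients have precedents. Conditioning on all treatment indicators is used by \citet{Ballinari2024} for one of the three terms, and conditioning arguments with treatment-specific folds appear in \citet{Rafi2023}. The link between classification odds and likelihood ratios is classical \citep{Qin1998,Menon2016}. The product form of the bias in a two-sample problem is known from the literature on covariate shift \citep{Kato2020,Chernozhukov2023}. Our contribution is to observe that together they control the entire CU-DML remainder at once. The proof invokes no result from these papers.

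\section{Calibration estimator}
\subsection{Notation and causal identification}
Let $Z_i=(X_i,D_i,Y_i)$, $i=1,\dots,N$, be independent copies of $Z=(X,D,Y)$, with covariates $X\in\mathcal X$, treatment $D\in\{0,1\}$ and outcome $Y$. For integrable potential outcomes $Y^0,Y^1$, the ATE is $\theta=\E[Y^1-Y^0]$. Write
\[
\mu_d(x)=\E[Y\mid D=d,X=x],\qquad p(x)=\Prob[D=1\mid X=x],\qquad \supn{f}=\sup_{x\in\mathcal X}|f(x)|.
\]
The doubly robust score \citep{Robins1994} is $\tau=\tau_1-\tau_0$, where
\begin{equation}\label{eq:score}
\tau_1(Z)=\mu_1(X)+\frac{D\,(Y-\mu_1(X))}{p(X)},\qquad
\tau_0(Z)=\mu_0(X)+\frac{(1-D)(Y-\mu_0(X))}{1-p(X)}.
\end{equation}
As in \citet{Ballinari2024}, the conditions of \citet{Rosenbaum1983} are in force throughout.

\begin{assumption}[Identification]\label{as:id}
The pair $(Y^0,Y^1)$ is independent of $D$ given $X$; $Y=Y^D$; $p$ is bounded away from zero and one; and treatment does not affect $X$.
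\end{assumption}

Consequently $\mu_d(X)=\E[Y^d\mid X]$ and $\sigma_d^2(X):=\Var[Y^d\mid X]=\Var[Y\mid D=d,X]$.

\subsection{Double machine learning estimator}
Fix $K\ge2$. Split the indices at random into equally large folds $\I_1,\dots,\I_K$, and let $\I_{-k}$ be the set of indices outside fold $k$. DML fits $\mu_0$, $\mu_1$ and $p$ on $\I_{-k}$, substitutes the fits into \eqref{eq:score} to get $\widehat\tau^{(k)}=\widehat\tau_1^{(k)}-\widehat\tau_0^{(k)}$, and reports
\begin{equation}\label{eq:average}
\frac1N\sum_{k=1}^K\sum_{i\in\I_k}\widehat\tau^{(k)}(Z_i).
\end{equation}

\subsection{Undersampling and calibration}
Put $\lambda=\E[D]$ and $\gamma=\lambda/(1-\lambda)$; the case of interest is $\gamma<1$. Retaining all treated units, and each control with probability $\gamma$, changes the propensity score to
\begin{equation}\label{eq:pS}
p_S=\frac{p}{p+\gamma(1-p)}.
\end{equation}
CU-DML estimates $p_S$ and inverts this relation.

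\begin{enumerate}[label=\textsc{Step} \arabic*,leftmargin=*]
\item From the whole sample, compute $\widehat\lambda=N^{-1}\sum_{i=1}^N D_i$ and $\widehat\gamma=\widehat\lambda/(1-\widehat\lambda)$.
\item For each $k$, fit $\widehat\mu_0^{(k)}$ and $\widehat\mu_1^{(k)}$ on $\I_{-k}$. Draw independent uniform variables $U_{ik}$ on $[0,1]$, fit $\widehat p_S^{(k)}$ on $\{i\in\I_{-k}: D_i=1\text{ or }U_{ik}\le\widehat\gamma\}$, and set
\begin{equation}\label{eq:calibration}
\widehat p^{(k)}=\frac{\widehat\gamma\,\widehat p_S^{(k)}}{\widehat\gamma\,\widehat p_S^{(k)}+1-\widehat p_S^{(k)}}.
\end{equation}
\item Let $\cudml$ be the average \eqref{eq:average} computed with $\widehat\mu_0^{(k)}$, $\widehat\mu_1^{(k)}$ and $\widehat p^{(k)}$.
\end{enumerate}
We write $\xi$ for the auxiliary randomness: the partition, the $U_{ik}$, and any seeds used by the learners. It is independent of the sample. If a denominator vanishes, the estimator may be given any value.

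\subsection{Asymptotic results}
The following are the assumptions of \citet{Ballinari2024}. They apply to both $d\in\{0,1\}$ and to every fold, whose superscript we now omit.

\begin{assumption}[Conditional variances]\label{as:var}
There is $\zeta<\infty$ with $\Var[Y\mid D=d,X=x]\le\zeta$ for all $x\in\mathcal X$.
\end{assumption}

\begin{assumption}[Overlap]\label{as:overlap}
We have $0<\lambda<1$, and there is $\eta>0$ with $\eta<p_S(x)<1-\eta$ for all $x\in\mathcal X$.\footnote{The original also requires $\widehat\lambda$ to be bounded away from zero and one. We do not need this.}
\end{assumption}

\begin{assumption}[Accuracy of the ML fits]\label{as:ml}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $\supn{\widehat\mu_d-\mu_d}=o_p(1)$ and $\supn{\widehat p_S-p_S}=o_p(1)$.
\item $\E\big[(\widehat\mu_d-\mu_d)(X^*)^2\big]\;\E\big[(\widehat p_S-p_S)(X^*)^2\big]=o(N^{-1})$.
\end{enumerate}
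\end{assumption}

The test point $X^*$ may be the covariate vector of an observation in the evaluation fold, as in the original proof, or a fresh copy of $X$. Our argument covers both conventions. As is implicit in the original statement, $\Var[\mu_1(X)-\mu_0(X)]$ is taken to be finite, since otherwise the limit law below is undefined.

\begin{theorem}[{\citealp[Theorem 1]{Ballinari2024}}]\label{thm:main}
If Assumptions \ref{as:id}--\ref{as:ml} are satisfied, then
\[
\sqrt N\left(\cudml-\theta\right)\overset{d}{\longrightarrow}\mathcal N(0,V^*),\qquad
V^*=\Var[\mu_1(X)-\mu_0(X)]+\E\left[\frac{\sigma_1^2(X)}{p(X)}\right]+\E\left[\frac{\sigma_0^2(X)}{1-p(X)}\right].
\]
\end{theorem}

Appendix \ref{app:proof} contains the proof. The variance $V^*$ is the efficiency bound of \citet{Hahn1998}.

\section{Comparison of the proofs}
The original proof splits the distance to the oracle estimator into three sums. The first is centered given the training data, and its treatment is referred to \citet{Wager2022}. The second is centered given the training data and all treatments. The third is a product of errors, bounded by carrying the rates of $\widehat p_S$ and $\widehat\gamma$ through \eqref{eq:calibration}.\footnote{Lemma A1 of \citet{Ballinari2024} states $\widehat\gamma-\gamma=o_p(N^{-1/2})$. The correct order is $O_p(N^{-1/2})$, since the delta method gives $\sqrt N(\widehat\gamma-\gamma)$ the limit $\mathcal N(0,\lambda/(1-\lambda)^3)$. That proof also takes unconditional moments of $1/\widehat p$, which the assumptions do not bound. Both points can be repaired, and neither arises in our argument.} We leave the sum whole and compute its first two conditional moments. Table~\ref{tab:comparison} lists the differences.

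\begin{table}[ht]
\centering
\begin{threeparttable}
\caption{Structure of the two proofs}\label{tab:comparison}
\begin{tabular}{lll}
\toprule
 & \citet{Ballinari2024} & Appendix \ref{app:proof}\\
\midrule
Sums analyzed separately & three & one\\
Conditioning $\sigma$-fields & two & one\\
Needed for the calibrated score & consistency and a rate & consistency\\
Needed for $\widehat\gamma$ & a rate (separate lemma) & consistency and fold balance\\
Parts referred to other work & the first sum & none\\
\bottomrule
\end{tabular}
\begin{tablenotes}\small
\item \textsc{Note}: Counts refer to one fold and one treatment arm. Fold balance is the variance bound following \eqref{eq:balance}.
\end{tablenotes}
\end{threeparttable}
\end{table}

For ordinary DML, the shortest argument we know also uses only a conditional variance and a conditional bias \citep{Chernozhukov2018,Kennedy2022}. It does not prove Theorem~\ref{thm:main}, because it needs fits that are independent of the evaluation fold. Replacing $\widehat\gamma$ by $\gamma$ in \eqref{eq:calibration} does not restore this independence: $\widehat p_S$ was trained on a subsample selected with $\widehat\gamma$, and no stability of the learner is assumed. That route would require both an argument for the dependence and a rate for the calibrated score. The two-sample calculation needs neither supplement.

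\section{Conclusion}
Given the treatment indicators, CU-DML is a two-sample estimator in which the undersampled score supplies the likelihood ratio and $\widehat\gamma$ supplies the ratio of the sample sizes. Its limit law follows from a single bias and variance calculation.

The proof does not use how the training subsample is drawn. It therefore applies to any fits that satisfy Assumption~\ref{as:ml} and are computed from the training folds, the full treatment vector and $\xi$. This includes outcome regressions fitted on the undersampled data, and estimates of $p_S$ obtained by oversampling. Whether a particular learner satisfies Assumption~\ref{as:ml} under such schemes is a separate question.

\newpage
\appendix
\section{Appendix: Proof}\label{app:proof}
\renewcommand{\theequation}{\thesection\arabic{equation}}
\setcounter{equation}{0}

\begin{proof}[Proof of Theorem \ref{thm:main}]
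Define the odds $r=(1-p_S)/p_S$ and $\widehat r=(1-\widehat p_S)/\widehat p_S$, and let $P_d$ be the law of $X$ given $D=d$. Assumption~\ref{as:overlap} gives $\eta<r<1/\eta$. Relative to the law of $X$, the measures $P_1$ and $P_0$ have densities $p/\lambda$ and $(1-p)/(1-\lambda)$. Hence \eqref{eq:pS} and \eqref{eq:calibration} yield
\begin{equation}\label{eq:odds}
\frac1p=1+\frac r\gamma,\qquad \frac1{\widehat p}=1+\frac{\widehat r}{\widehat\gamma},\qquad dP_0=r\,dP_1.
\end{equation}

\medskip\noindent\emph{Reduction.}
The two residual terms in \eqref{eq:score} have mean zero given $(X,D)$, and their product is zero. They are thus uncorrelated with each other and with $\mu_1(X)-\mu_0(X)$, and their variances are the last two terms of $V^*$. So $\tau(Z)$ has mean $\theta$ and variance $V^*<\infty$, and the central limit theorem applies to $N^{-1/2}\sum_i(\tau(Z_i)-\theta)$. As $K$ is fixed, it remains to prove for each fold $k$ and arm $d$ that
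\[
R:=\frac1{\sqrt N}\sum_{i\in\I_k}\Delta_i=o_p(1),\qquad \Delta_i:=\widehat\tau_d(Z_i)-\tau_d(Z_i).
\]
We take $d=1$. Exchanging the treatment labels replaces $r,\widehat r,\gamma,\widehat\gamma$ by their reciprocals and preserves \eqref{eq:odds} and the assumptions. This gives the case $d=0$, because nothing below depends on which group is smaller or was undersampled. With $e=\widehat\mu_1-\mu_1$, \eqref{eq:odds} gives
\begin{equation}\label{eq:delta}
\Delta_i=
\begin{cases}
e(X_i), & D_i=0,\\[2pt]
-(e\,\widehat r/\widehat\gamma)(X_i)+(\widehat r/\widehat\gamma-r/\gamma)(X_i)\,\big(Y_i-\mu_1(X_i)\big), & D_i=1.
\end{cases}
\end{equation}

\medskip\noindent\emph{Conditioning.}
Let $\F$ be generated by $\xi$, $(Z_j)_{j\in\I_{-k}}$ and $D_1,\dots,D_N$. It determines $e$, $\widehat r$, $\widehat\gamma$ and the counts $n_d=|\{i\in\I_k:D_i=d\}|$. Given $\F$, the pairs $(X_i,Y_i)$, $i\in\I_k$, are independent, each with the law of $(X,Y)$ in its own treatment group. We work on the event
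\[
G=\big\{0<\widehat\lambda<1,\ \supn{e}\le1,\ \supn{\widehat p_S-p_S}\le\eta/2\big\}\in\F.
\]
Its probability tends to one by Assumption~\ref{as:ml}(i) and the law of large numbers, which also gives $\widehat\gamma\to\gamma>0$ in probability. On $G$ the conditional moments below are finite, and
\begin{equation}\label{eq:lipschitz}
0<\widehat r\le\frac2\eta,\qquad |\widehat r-r|=\frac{|\widehat p_S-p_S|}{\widehat p_S\,p_S}\le\frac{2}{\eta^2}\,|\widehat p_S-p_S|.
\end{equation}

\medskip\noindent\emph{Variance.}
The residual in \eqref{eq:delta} has mean zero and variance at most $\zeta$ given $(\F,X_i)$. By conditional independence, \eqref{eq:lipschitz} and Assumption~\ref{as:ml}(i),
\[
\Var[R\mid\F]\le\max_{i\in\I_k}\E[\Delta_i^2\mid\F]
\le\supn{e}^2+\supn{e\,\widehat r/\widehat\gamma}^2+\zeta\supn{\widehat r/\widehat\gamma-r/\gamma}^2=o_p(1).
\]

\medskip\noindent\emph{Mean.}
Sum the conditional means of \eqref{eq:delta} over the two groups and use $dP_0=r\,dP_1$:
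\begin{equation}\label{eq:mean}
\begin{split}
\sqrt N\,\E[R\mid\F]&=n_0\int e\,dP_0-\frac{n_1}{\widehat\gamma}\int e\,\widehat r\,dP_1\\
&=n_0\int e\,(r-\widehat r)\,dP_1+\Big(n_0-\frac{n_1}{\widehat\gamma}\Big)\int e\,\widehat r\,dP_1.
\end{split}
\end{equation}
Given $\F$, the law of $X^*$ is a mixture (possibly degenerate) of $P_0$ and $P_1$, so it is at least $\eta P_1$ because $r>\eta$. The Cauchy--Schwarz inequality and Assumption~\ref{as:ml}(ii) therefore give
\[
\eta\,\E\int|e\,(\widehat p_S-p_S)|\,dP_1\le\E\big|e(X^*)\,(\widehat p_S-p_S)(X^*)\big|=o(N^{-1/2}).
\]
By Markov's inequality, \eqref{eq:lipschitz} and $n_0\le N$, the first term in the last line of \eqref{eq:mean} is $o_p(\sqrt N)$. In the second term the integral has absolute value at most $2\supn{e}/\eta=o_p(1)$, and its coefficient is
\begin{equation}\label{eq:balance}
n_0-\frac{n_1}{\widehat\gamma}=\frac{|\I_k|\,\widehat\lambda-n_1}{\widehat\lambda}
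=\frac1{\widehat\lambda}\sum_{i=1}^N\Big(\frac{|\I_k|}{N}-\mathbf 1\{i\in\I_k\}\Big)D_i=O_p(\sqrt N),
\end{equation}
since, given the partition, the sum has mean zero and variance at most $N$. Hence $\E[R\mid\F]=o_p(1)$.

\medskip
The two bounds show that $\E[R^2\mid\F]=o_p(1)$ on $G$. For every $t>0$, the conditional Markov inequality and bounded convergence now give
\[
\Prob[|R|>t]\le\Prob[G^c]+\E\Big[\mathbf 1_G\min\big\{1,\;t^{-2}\,\E[R^2\mid\F]\big\}\Big]\longrightarrow0.\qedhere
\]
\end{proof}

\end{document}
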